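\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\adj}{\mathrm{adj}}

\title{\bf Coresets for Time Series with Hidden Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
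We ask how far a time series can be compressed if the exact Gaussian likelihood of every linear state-space model is to be preserved. These models include ARMA, ARIMA and exponential smoothing. For $T$ arbitrary observations in $\R^d$, we build a linear-size table in near-linear time. The table returns the data-dependent part of the log-likelihood of any $n$-state model, to relative error $\eps$, in $\poly(n,d,\log(T/\eps))$ operations, whereas the Kalman filter takes $T$ steps per model. Unit roots and arbitrary condition numbers are allowed. For models whose filter has memory $H$, we show that the optimal size of a summary is $\Theta(\min\{nHd^2,Td\})$ at constant accuracy, so the whole class admits no compression. Nevertheless, $\widetilde O(n^2d^2/\eps)$ numbers per series suffice for maximum likelihood fitting and clustering over the whole class, to within $\eps$ per observation.
\end{abstract}

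\tableofcontents

\section{Introduction}

A panel dataset records $d$ features of each of $N$ entities over time, so that entity $i$ contributes a series $x_i\in(\R^d)^{T_i}$. Model-based clustering explains such data by $k$ generative models and assigns each entity to the model that suits it. The models are fitted by likelihood. Optimizers and Markov chain samplers evaluate the likelihood many times, and each evaluation is a pass over the data.

A coreset replaces the data by a small summary with nearly the same objective. Huang, Sudhir and Vishnoi~\cite{HSV21} constructed coresets of size independent of $N$ and the $T_i$ for mixtures of Gaussian AR(1) processes. They assume a bounded condition number, and diagonal autocorrelation matrices with entries bounded away from $1$. They ask whether these assumptions can be removed and whether richer temporal models can be handled.

Their sampling of time periods works because each term of an autoregressive likelihood involves only a few consecutive observations. This fails for the moving-average models that they also mention, which are a standard choice for clustering~\cite{XY04}. It also fails for an autoregression observed with noise. Such models have a hidden state, and each residual depends on the entire past. Their likelihood is computed by running the Kalman filter through the series~\cite{Schweppe65,AM79}. The filter can forget arbitrarily slowly, as happens with overdifferenced data or nearly deterministic seasonal effects. We study what must be stored, and what must be read per evaluation, for this class of models.

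\paragraph{Our contributions.}
All our results concern the exact likelihood on worst-case data. The \emph{memory} $H$ of a model is the time scale on which its filter forgets (Definition~\ref{def:model}).
\begin{itemize}
\item \emph{Every likelihood in polylogarithmic time.} After near-linear preprocessing, the likelihood of any $n$-state model on any time window can be evaluated in $\poly(n,d,\log(T/\eps))$ operations (Theorem~\ref{thm:main}). The error is relative and uniform over all models, including those with $H=\infty$. For fixed $n$ and $d$, a sequence of $S$ adaptively chosen evaluations therefore costs $\widetilde O(T+S)$ instead of $O(TS)$.
\item \emph{The optimal size.} For models of memory $H$, we give a deterministic coreset of size $O(H(n+\log\frac1\eps)d^2)$ (Theorem~\ref{thm:main}). For $n\ge4$, $T\ge d$ and small constant $\eps$, no summary beats the smaller of this coreset and the raw data by more than a constant factor (Theorem~\ref{thm:lower}).
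\item \emph{Fitting and clustering with no bound on the memory.} Every model is outperformed on \emph{every} dataset, up to $\eps$ per observation, by a single model of the same order and memory $O(n/\eps)$ (Lemma~\ref{lem:dominate}). Hence $\widetilde O(n^2d^2/\eps)$ numbers per entity suffice for clustering with arbitrary state-space components (Theorem~\ref{thm:cluster}). With a variance floor and one added noise component, the total size for a balanced panel is also independent of $N$, and nearly linear in $k$ (Theorem~\ref{thm:entities}).
\end{itemize}

\section{Related work}

\paragraph{Coresets for mixtures and time series.}
Coresets for static Gaussian mixtures are known under eigenvalue bounds~\cite{LFKF17} and for integral data in a bounded range~\cite{FKW19}. For dependent data, the closest works are~\cite{HSV20}, on panel regression with autoregressive errors, and~\cite{HSV21}. Both have objectives built from local terms. The same is true of coresets for $k$-segmentation~\cite{Rosman14}. Coresets for distance-based clustering of time series, such as~\cite{MRSS26}, do not involve a likelihood.

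\paragraph{Faster likelihoods for state-space models.}
The Kalman filter can be parallelized to logarithmic depth~\cite{SG21}, and its measurements can be sketched when $d$ is large~\cite{BG17}. In both cases the work per model remains linear in $T$. Martens~\cite{Martens10} approximates the EM iteration from a fixed number of sample autocovariances. Online learning uses the related device of replacing the filter by a long autoregression~\cite{AHMS13,KMTM19}. These approximations rely on the filter forgetting quickly. Salomone et al.~\cite{Salomone20} subsample frequencies in the Whittle approximation and use coresets as control variates. We know of no earlier method that evaluates the exact likelihood in time $o(T)$ per model with a guarantee over the whole class.

\paragraph{Ideas that we build on.}
The Fourier transform of a finite record satisfies the state equations up to two boundary terms. This is well known in system identification~\cite{PSV97,AYGD10}; see also~\cite{SY21}. Our tree of arcs follows the fast multipole method~\cite{GR87}. Moroz~\cite{Moroz21} uses local expansions to evaluate a long polynomial quickly with additive error. The model in Lemma~\ref{lem:dominate} is the steady state of a fading-memory filter~\cite{SS71,AM79}, and what we prove about it is a pointwise likelihood inequality. The noise component is from~\cite{BR93}. The lower bound uses Laguerre filters~\cite{Wahlberg91} and the Borsuk--Ulam argument of~\cite{DHM89}.

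\section{Clustering model and coreset definition}

We index time from $0$ and identify a sequence $(g_t)$ with the series $g(z)=\sum_t g_tz^t$. We write $\|g\|$ and $\|g\|_1$ for the $\ell_2$ and $\ell_1$ norms of its coefficients, and $[g]_T$ for its truncation to degrees below $T$. For scalar $b$ we have $\|bg\|\le\|b\|_1\|g\|$, also for products modulo $z^M-1$. If $\deg g<M$, then
\begin{equation}\label{eq:parseval}
\|g\|^2=\frac1M\sum_{\zeta^M=1}\|g(\zeta)\|^2,\qquad g_t=\frac1M\sum_{\zeta^M=1}\zeta^{-t}g(\zeta).
\end{equation}
Running times count arithmetic operations and comparisons on real numbers, with roots of unity and logarithms available. The spectral radius of a matrix is $\rho(\cdot)$.

\paragraph{State-space models.}
We use the innovations form.

\begin{definition}[\bf Models and their memory]\label{def:model}
A model $\theta=(\mu,A,C,K,\Sigma,m,P)$ generates $x_t\in\R^d$ by
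\[
x_t=\mu+Cs_t+e_t,\qquad s_{t+1}=As_t+Ke_t,
\]
where $s_0\sim\calN(m,P)$ and the $e_t\sim\calN(0,\Sigma)$ are independent, $P\succeq0$ and $\Sigma\succ0$. Let $F:=A-KC$. The class $\Theta_n$ consists of the models with state dimension at most $n$ and $\rho(F)\le1$. For an integer $H\ge1$, the class $\Theta_{n,H}$ of models with memory $H$ consists of those with $\rho(F)\le1-1/H$. We set $\Theta_{n,\infty}:=\Theta_n$.
\end{definition}

The matrix $A$ is unrestricted. The condition $\rho(F)\le1$ is the usual normalization. Every stationary Gaussian process with an $n$-dimensional linear state and a nonsingular one-step prediction error has such a representation~\cite{AM79,HD88}. The class also contains ARIMA models and linear exponential smoothing, including the boundary of the invertibility region. The AR(1) dynamics of~\cite{HSV21} are the case $C=I$, $A=K$, for which $F=0$ and $H=1$. We may always pad the state with zeros so that its dimension is exactly $n$.

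Given a series $x$ of length $T$ and an initial state $s_0$, the residuals are determined by
\begin{equation}\label{eq:filter}
y_t=x_t-\mu,\qquad e_t=y_t-Cs_t,\qquad s_{t+1}=Fs_t+Ky_t.
\end{equation}

\begin{observation}\label{obs:split}
The density of $x$ satisfies $-2\ln p_\theta(x)=Z_T(\theta)+Q_\theta(x)$, where
\begin{align*}
Z_T(\theta)&:=T\ln\det(2\pi\Sigma)+\ln\det(I+PW_T),\qquad W_T:=\sum_{t<T}(CF^t)^\top\Sigma^{-1}CF^t,\\
Q_\theta(x)&:=\min_{\xi\in\R^n}\Big\{\xi^\top P\xi+\sum_{t<T}e_t^\top\Sigma^{-1}e_t\Big\},
\end{align*}
and the $e_t$ are given by~\eqref{eq:filter} with $s_0=m+P\xi$.
\end{observation}

Indeed, given $s_0$, the map $e\mapsto x$ has unit Jacobian, and $e_t$ is affine in $s_0$ with slope $-CF^t$. Integrating over $s_0$ gives the formula. If $\Cov_\theta$ is the covariance matrix of the whole series, then $Z_T(\theta)=\ln\det(2\pi\Cov_\theta)$, and $Q_\theta(x)$ is the squared Mahalanobis distance of $x$ from its mean. The offset $Z_T$ does not involve the data. It takes $O(\log T)$ matrix operations, because $W_{t+t'}=W_t+(F^t)^\top W_{t'}F^t$.

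\paragraph{Clustering with state-space components.}
Let $\ell(\theta;x):=-\frac1T\ln p_\theta(x)$. We normalize by the length as in~\cite{HSV21}.

\begin{problem}[\bf State-space clustering]\label{prob:cluster}
Given series $x_1,\dots,x_N$ and an integer $k$, find a probability vector $\alpha$ and models $\theta_1,\dots,\theta_k\in\Theta_n$ that minimize
\[
f(\alpha,\theta):=-\sum_{i\in[N]}\ln\sum_{l\in[k]}\alpha_l\,e^{-\ell(\theta_l;x_i)}.
\]
\end{problem}

The case $N=k=1$ is maximum likelihood estimation from one series.

\paragraph{Our coreset definition.}
As in~\cite{HSV21}, we keep the offset exactly and approximate the rest.

\begin{definition}[\bf Coresets for state-space likelihoods]
An $\eps$-coreset of $x$ for a class $\Theta$ is a table from which one can compute, for every $\theta\in\Theta$, a value $\widetilde Q_\theta\in(1\pm\eps)\,Q_\theta(x)$. Its size is the number of reals in the table.
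\end{definition}

We allow general tables, which makes the lower bound stronger. Our own coreset can be realized by a weighted subset of Fourier frequencies (Remark~\ref{rem:subset}).

\section{Theoretical results}

\subsection{Our coreset algorithm}

The algorithm has a \emph{compressed mode} for a finite $H$ and a \emph{full mode} for all of $\Theta_n$. In full mode the input may be one block of a longer series, whose length we call $\bar T$. Otherwise $\bar T=T$. The parameters are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Mode & Transform length $M$ & Depth $h^\star$ & Penalty $\Lambda$\\
\midrule
compressed & $T+n+L$, where $L=\lceil 3H\ln(32(4H)^{n+1}/\eps)\rceil$ & $\lceil\log_2(32H)\rceil$ & $0$\\
full & $T+n$ & $\lceil\log_2M\rceil$ & $4\bar T(2\bar T)^{2n}/\eps$\\
\bottomrule
\end{tabular}
\end{center}
In both modes,
\[
\eta:=\frac{\eps}{4\sqrt{1+\Lambda}},\qquad J:=4n+\lceil\log_2(1/\eta)\rceil.
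\]
A \emph{node} is an $M$-th root of unity. For $0\le j<2^h$, the $j$-th \emph{arc} of level $h$ is the set $I$ of nodes with argument in $[2\pi j2^{-h},2\pi(j+1)2^{-h})$. Its \emph{base point} is $c_I:=\exp(2\pi\ii j2^{-h})$. The arcs of level at most $h^\star$ form a binary tree. Algorithm~\ref{alg:build} stores a few autocovariances for each arc.

\begin{algorithm}[ht]
\caption{Coreset construction}\label{alg:build}
\begin{algorithmic}[1]
\REQUIRE a series $x$ of length $T$, the order $n$, the error $\eps$, and a mode.
\STATE Let $v(z):=(x(z),\ 1+z+\dots+z^{T-1},\ 1,\ z^T)\in\C^{d+3}$. Evaluate $v$ at all nodes by the FFT.
\STATE For every arc $I$ and $0\le j\le J$, compute $\Gamma_{I,j}:=\frac1M\sum_{\zeta\in I}\zeta^j\,v(\zeta)v(\zeta)^*$, from the leaves upward.
\STATE In compressed mode, output all the $\Gamma_{I,j}$.
\STATE In full mode, output all the $v(\zeta)$, and the $\Gamma_{I,j}$ for the levels $h$ with $2^h\le M/(Jd)$.
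\end{algorithmic}
\end{algorithm}

A query consists of a model $\theta$ and a concatenation of $q$ blocks, each with its own table. In compressed mode, $q=1$. We attach the index $a\in[q]$ to the quantities of block $a$. Its data polynomial is $x_a(z)$, and $y_a(z):=x_a(z)-\mu(1+\dots+z^{T_a-1})$. We treat the states $\sigma_0,\dots,\sigma_q\in\R^n$ at the block boundaries as unknowns, with $\sigma_0=m+P\xi$. Define
\begin{align}
b(z)&:=\det(I-zF),\nonumber\\
u_a(z)&:=b(z)\,y_a(z)-C\,\adj(I-zF)\big(\sigma_{a-1}+zKy_a(z)-z^{T_a}\sigma_a\big).\label{eq:u}
\end{align}
Note that $\deg u_a<T_a+n$. For the true boundary states, $u_a/b$ is the residual series of block $a$.

In Algorithm~\ref{alg:query} and its analysis, $\C^d$ carries the norm $(w^*\Sigma^{-1}w)^{1/2}$. For a polynomial $g$ of degree less than $M_a$, put
\[
\|g\|_\Lambda^2:=\|g\|^2+\Lambda\sum_{j=1}^n\|g_{M_a-j}\|^2.
\]

\begin{algorithm}[ht]
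\caption{Evaluating a model}\label{alg:query}
\begin{algorithmic}[1]
\REQUIRE a model $\theta$ and the tables of $q$ consecutive blocks.
\STATE Call an arc $I$ of level $h$ \emph{good} if $b$ has no zero in the disk $|z-c_I|\le32\cdot2^{-h}$. In each tree, descend from the root and stop at good arcs and at leaves.
\STATE For each good arc $I$ reached, let $p_I$ be the Taylor polynomial of $1/b$ at $c_I$ of degree $J-2n$.
\STATE Every other nonempty arc reached is a single node $\zeta$. If $b(\zeta)\ne0$, let $p_I:=1/b(\zeta)$. Otherwise call $\zeta$ \emph{exceptional}.
\STATE Define $\hat g_a$, of degree less than $M_a$, by $\hat g_a(\zeta)=p_I(\zeta)u_a(\zeta)$ for $\zeta\in I$. At an exceptional node, let $\hat g_a(\zeta)\in\C^d$ be a new unknown and impose the constraint $u_a(\zeta)=0$.
\STATE Return the minimum $\widetilde Q_\theta$ of $\xi^\top P\xi+\sum_a\|\hat g_a\|_\Lambda^2$ over all the unknowns.
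\end{algorithmic}
\end{algorithm}

The long polynomials $u_a$ and $\hat g_a$ are never written down. Section~\ref{sec:main} shows how to assemble the least squares problem of Line~5 from the tables.

\subsection{Our main theorem}

\begin{theorem}[\bf Main result]\label{thm:main}
Let $x\in(\R^d)^T$ be arbitrary, with $T\ge n$, and let $\eps\in(0,1/2)$.
\begin{enumerate}
\item In $T\cdot\poly(n,d,\log\frac T\eps)$ operations, Algorithm~\ref{alg:build} builds an $\eps$-coreset for $\Theta_n$ of size $O(Td)$. Algorithm~\ref{alg:query} evaluates any $\theta\in\Theta_n$ in $\poly(n,d,\log\frac T\eps)$ operations. With size $O(Td\log 2T)$, the same time bounds hold for evaluating any $\theta\in\Theta_n$ on any window $(x_t,\dots,x_{t'})$.
\item For finite $H$, in $(T+H)\cdot\poly(n,d,\log\frac{TH}\eps)$ operations it builds an $\eps$-coreset for $\Theta_{n,H}$ of size
\[
O\big(H\,(n+\log\tfrac1\eps)\,d^2\big).
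\]
Each evaluation takes $\poly(n,d,\log\frac H\eps)$ operations.
\end{enumerate}
\end{theorem}

When the common scale of $\Sigma$ and $P$ is fitted, $Q_\theta(x)=dT$. The choice $\eps=\delta/(dT)$ then gives the \emph{total} log-likelihood to additive error $\delta$, still in polylogarithmic time. Window queries let us score any segmentation into $k$ independent state-space regimes with $k$ evaluations.

\paragraph{Proof overview of Theorem~\ref{thm:main}.}
The Fourier transform diagonalizes a cyclic version of~\eqref{eq:filter}, in which the end of a block feeds into its beginning. The first step shows that this wrap-around is harmless. Call $(\xi,\sigma_1,\dots,\sigma_q,g_1,\dots,g_q)$ \emph{admissible} if each $g_a$ is a $\C^d$-valued polynomial of degree less than $M_a$ with $bg_a=u_a$ at all nodes of block $a$. Let $Q^\circ$ be the minimum of $\xi^\top P\xi+\sum_a\|g_a\|_\Lambda^2$ over admissible tuples. In the next two lemmas, $\theta\in\Theta_{n,H}$ in compressed mode and $\theta\in\Theta_n$ in full mode.

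\begin{lemma}[\bf The cyclic problem has the right value]\label{lem:cyclic}
If $x$ is the concatenation of the blocks, then $Q_\theta(x)/(1+\eps/4)\le Q^\circ\le Q_\theta(x)$.
\end{lemma}

The second step replaces $1/b$ by a piecewise polynomial, with pieces that shrink toward the zeros of $b$.

\begin{lemma}[\bf Few arcs suffice]\label{lem:arcs}
Algorithm~\ref{alg:query} is well defined. In each tree it visits $O(nh^\star)$ arcs and finds at most $n$ exceptional nodes. Every other node $\zeta$ satisfies $|b(\zeta)p_I(\zeta)-1|\le\eta$, where $I$ is the arc containing $\zeta$ at which the descent stops.
\end{lemma}

\begin{remark}[\bf Technical comparison with prior works]
The sensitivity bounds of~\cite{HSV21} compare every model with white noise, and their assumptions pay for this comparison. We approximate only the scalar denominator $b$. The numerator $u_a$ is kept exactly, and it contains all the cancellation caused by trends, autoregressive unit roots and nearly collinear features. This is why our error is relative and involves no condition number.
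\end{remark}

\begin{remark}[\bf A weighted subset]\label{rem:subset}
By Carath\'eodory's theorem, the matrices $\Gamma_{I,0},\dots,\Gamma_{I,J}$ of a leaf are reproduced exactly by nonnegative weights on $O(Jd^2)$ of its nodes. The compressed table is therefore determined by $O(HJd^2)$ weighted Fourier frequencies of the data.
\end{remark}

\subsection{Fitting and clustering}

Long-memory models are needed to answer all queries, but they are not needed to fit the data.

\begin{lemma}[\bf Short memory dominates]\label{lem:dominate}
For every $\theta\in\Theta_n$ and $H\ge2$, there is a model $\theta'\in\Theta_{n,H}$, with innovation covariance $\Sigma'\succeq\Sigma$, such that
\[
p_\theta(x)\le(1-1/H)^{-nT}\,p_{\theta'}(x)\qquad\text{for all $T$ and all }x\in(\R^d)^T.
\]
\end{lemma}

Fix $\eps\in(0,1/2)$, and put $H:=1+\lceil2n/\eps\rceil$ and $\eps':=\eps/(4d)$. Compress each series with these parameters. (A series shorter than $n$ is stored as it is.) For $\theta\in\Theta_{n,H}$, define
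\[
\tilde\ell(\theta;x):=\frac1{2T}\Big(Z_T(\theta)+\frac{\widetilde Q_\theta}{1-\eps'}\Big).
\]
Let $\tilde f$ be the objective of Problem~\ref{prob:cluster} with $\tilde\ell$ in place of $\ell$.

\begin{theorem}[\bf Size independent of the lengths]\label{thm:cluster}
Each table has size $O\big(n(n+\log\frac d\eps)d^2/\eps\big)$, and the following hold.
\begin{enumerate}
\item[(i)] $\ell(\theta;x)\le\tilde\ell(\theta;x)$ for all $\theta\in\Theta_{n,H}$ and all $x$.
\item[(ii)] For every $\theta\in\Theta_n$, there is a $\theta^\star\in\Theta_{n,H}$ with $\tilde\ell(\theta^\star;x)\le\ell(\theta;x)+\eps$ for all $x$.
\end{enumerate}
Consequently, for every dataset and every $k$, we have $f\le\tilde f$ on mixtures from $\Theta_{n,H}$. The infimum of $\tilde f$ over these mixtures is at most the infimum in Problem~\ref{prob:cluster} plus $\eps N$.
\end{theorem}

To remove the dependence on $N$, suppose that all series have the same length and have entries in $[-B,B]$, with $B\ge1$. Mixture likelihoods are often unbounded without a variance floor, so we choose units in which the floor is $\Sigma\succeq I$. Let $\OPT_k$ be the infimum in Problem~\ref{prob:cluster} under this floor. Let $\theta_0$ be white noise with covariance $B^2I$, and put
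\[
f_i^+(\alpha,\theta):=-\ln\Big(\eps\,e^{-\ell(\theta_0;x_i)}+(1-\eps)\sum_{l\in[k]}\alpha_l\,e^{-\tilde\ell(\theta_l;x_i)}\Big).
\]
The table of $x_i$ determines $\|x_i\|^2$, and hence $\ell(\theta_0;x_i)$.

\begin{theorem}[\bf Size independent of the number of entities]\label{thm:entities}
Keep the tables of $k\eps^{-2}\,\poly(n,d,\log\frac{kB}\eps)$ entities drawn independently and uniformly. With probability at least $0.9$, the following holds. Suppose that $(\alpha,\theta)$ minimizes the sample mean of $f_i^+$ to within $\eps$, among mixtures from $\Theta_{n,H}$ that obey the floor. Then the mixture of $\theta_0,\theta_1,\dots,\theta_k$ with weights $(\eps,(1-\eps)\alpha)$ has objective at most
\[
\OPT_k+8\eps N\le(1+9\eps)\,\OPT_k
\]
on the full dataset.
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}[\bf Optimality of the size]\label{thm:lower}
Let $n\ge4$.
\begin{enumerate}
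\item Let $T\ge d$ and $1\le H\le\infty$. Any encoding of series $x\in(\R^d)^T$ that determines $Q_\theta(x)$ to within $1\pm\frac1{20}$ for all $\theta\in\Theta_{n,H}$ uses $\Omega(\min\{nHd^2,Td\})$ bits on some input. If the encoding is a continuous map into $\R^s$, then $s=\Omega(\min\{nHd^2,Td\})$.
\item Let $\eps\le1/(20d)$. Any encoding that yields a function $\tilde\ell$ with properties (i) and (ii) of Theorem~\ref{thm:cluster}, with any subclass of $\Theta_n$ in place of $\Theta_{n,H}$, uses $\Omega(d/\eps)$ bits on some input.
\end{enumerate}
\end{theorem}

Our tables are polynomial functions of $x$, so the bound for continuous encodings applies to them. For fixed $\eps\le1/20$, the smaller of the two sizes in Theorem~\ref{thm:main} is thus optimal in $n$, $d$, $H$ and $T$ simultaneously.

\section{Proof of Lemma~\ref{lem:cyclic}: The cyclic problem has the right value}

Write $b(z)=\prod_{j=1}^n(1-\beta_jz)$, where the $\beta_j$ are the eigenvalues of $F$. Then $\|b\|_1\le2^n$. Let $T$ be the total length of the blocks, and let $t_a$ be the starting time of block $a$.

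\subsection{The upper bound}

Run~\eqref{eq:filter} for $T'$ steps from any state $s_0$, and let $s(z)$, $y(z)$ and $e(z)$ collect the first $T'$ terms. Summing the state recursion against $z^{t+1}$ gives
\[
(I-zF)\,s(z)=s_0+zKy(z)-z^{T'}s_{T'}.
\]
Since $e=y-Cs$, we obtain
\begin{equation}\label{eq:exact}
b\,e=b\,y-C\,\adj(I-zF)\big(s_0+zKy-z^{T'}s_{T'}\big).
\end{equation}
Given $\xi$, let the $\sigma_a$ be the true boundary states and let $g_a$ be the true residuals of block $a$. By~\eqref{eq:exact} and~\eqref{eq:u}, this tuple is admissible. The last $n$ coefficients of $g_a$ vanish, because $M_a\ge T_a+n$. Hence $Q^\circ\le Q_\theta(x)$.

\subsection{The lower bound}

Take any admissible tuple. Let $e$ be the true residual series of the concatenation, started at $\sigma_0=m+P\xi$. It suffices to prove that
\begin{equation}\label{eq:goal}
\|e\|^2\le(1+\eps/4)\sum_a\|g_a\|_\Lambda^2.
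\end{equation}
The terms containing $\sigma_1,\dots,\sigma_{q-1}$ cancel in $\sum_az^{t_a}u_a$, and the term containing $\sigma_q$ is divisible by $z^T$. So~\eqref{eq:exact} gives
\begin{equation}\label{eq:telescope}
\sum_az^{t_a}u_a\equiv b\,e\pmod{z^T}.
\end{equation}

\paragraph{Full mode.}
Split $g_a=g_a'+z^{T_a}g_a''$ with $\deg g_a'<T_a$ and $\deg g_a''<n$. Admissibility says that
\[
bg_a'-u_a\equiv-b\,z^{T_a}g_a''\pmod{z^{M_a}-1}.
\]
The left side has degree less than $M_a$, so $\|bg_a'-u_a\|\le2^n\|g_a''\|$. Let $g':=\sum_az^{t_a}g_a'$. By~\eqref{eq:telescope},
\[
g'-e=\Big[\frac1b\sum_az^{t_a}(bg_a'-u_a)\Big]_T.
\]
Since $|\beta_j|\le1$, we have $\|[1/(1-\beta_jz)]_T\|_1\le T$, and so $\|[1/b]_T\|_1\le T^n$. Using $q\le T\le\bar T$, we get
\[
\|e\|\le\|g'\|+(2T)^n\sum_a\|g_a''\|\le\|g'\|+\sqrt{\eps/4}\,\Big(\Lambda\sum_a\|g_a''\|^2\Big)^{1/2}.
\]
Now $\|g'\|^2\le\sum_a\|g_a\|^2$, and~\eqref{eq:goal} follows from the Cauchy--Schwarz inequality.

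\paragraph{Compressed mode.}
Here $q=1$, and we drop the index $a$. Let $R:=1+1/(2H)$, so that $\ln R\ge1/(3H)$. On $|z|=R$ we have $|1-\beta_jz|\ge1/(2H)$. By Cauchy's estimate, the $t$-th Taylor coefficient of $1/b$ at $0$ has modulus at most $(2H)^nR^{-t}$. The Taylor polynomial $p$ of degree $L$ therefore satisfies
\begin{equation}\label{eq:global}
|bp-1|\le2^n(2H)^{n+1}R^{-L}\le\eps/32\qquad\text{on }|z|=1.
\end{equation}
We bound $\|pu\|$ in two ways. First, $\deg(pu)<M$ and $pu=(bp)g$ at the nodes, so~\eqref{eq:parseval} gives $\|pu\|\le(1+\eps/32)\|g\|$. Second, $u/b$ is analytic on the closed unit disk, and $[u/b]_T=e$ by~\eqref{eq:telescope}. Parseval's identity on the unit circle gives
\begin{equation}\label{eq:pu}
\|pu\|\ge(1-\eps/32)\|u/b\|\ge(1-\eps/32)\|e\|.
\end{equation}
Since $\big((1+\eps/32)/(1-\eps/32)\big)^2\le1+\eps/4$, this proves~\eqref{eq:goal}.\qed

\begin{remark}[\bf One pass]
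For the true terminal state we have $pu=(bp)e$. By~\eqref{eq:global} and~\eqref{eq:pu}, the minimum of $\xi^\top P\xi+\|pu\|^2$ over $\xi$ and $\sigma_1$ also lies in $(1\pm\eps)Q_\theta(x)$. It depends on the data only through $T$, the sum $\sum_tx_t$, the sums $\sum_tx_tx_{t+j}^\top$ for $j\le L+n$, and the first and last $L+n+1$ observations. These classical statistics can be collected in one pass. Compared with Theorem~\ref{thm:main}(2), they lose a factor $\log 2H$ in size, and evaluation takes time polynomial in $H$.
\end{remark}

\section{Proof of Lemma~\ref{lem:arcs}: Few arcs suffice}

In compressed mode, every zero of $b$ has modulus greater than $1+1/H$, and $32\cdot2^{-h^\star}\le1/H$. So every leaf is good. In full mode $2^{h^\star}\ge M$, so every leaf has at most one node. This justifies Line~3. There are at most $n$ exceptional nodes, because $\deg b\le n$ and $b(0)=1$.

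Two base points of level $h$ whose indices are at cyclic distance $j$ are at least $4j2^{-h}$ apart. A zero of $b$ therefore prevents at most $33$ arcs of each level from being good. The descent continues only below such arcs, so it visits $O(nh^\star)$ arcs.

Let $I$ be a good arc of level $h$, and put $w:=(z-c_I)/(8\cdot2^{-h})$. The nodes of $I$ satisfy $|w|\le1$. Moreover,
\[
b(z)/b(c_I)=\prod_{j=1}^n(1-\gamma_jw)\qquad\text{with }|\gamma_j|<1/4.
\]
Thus $|b(c_I)/b(z)|\le2^n$ for $|w|\le2$, and the coefficient of $w^j$ in $b(c_I)/b(z)$ has modulus at most $2^{n-j}$. Also $|b(z)/b(c_I)|\le2^n$ for $|w|\le1$. It follows that
\[
|bp_I-1|\le2^n\sum_{j>J-2n}2^{n-j}=2^{4n-J}\le\eta\qquad\text{on }I.
\]
At a non-exceptional node of Line~3, the error is zero.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\paragraph{Correctness.}
The feasible values of the unknowns in Algorithm~\ref{alg:query} correspond bijectively to the admissible tuples. We set $g_a(\zeta)=u_a(\zeta)/b(\zeta)$ at non-exceptional nodes and $g_a(\zeta)=\hat g_a(\zeta)$ at exceptional ones. At a non-exceptional node, $\hat g_a=(bp_I)g_a$. Lemma~\ref{lem:arcs} and~\eqref{eq:parseval} give $\|\hat g_a-g_a\|\le\eta\|g_a\|$. Hence
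\[
\|\hat g_a-g_a\|_\Lambda\le\sqrt{1+\Lambda}\;\eta\,\|g_a\|\le\tfrac\eps4\|g_a\|_\Lambda.
\]
So $(1-\eps/4)^2Q^\circ\le\widetilde Q_\theta\le(1+\eps/4)^2Q^\circ$. By Lemma~\ref{lem:cyclic}, $\widetilde Q_\theta\in(1\pm\eps)Q_\theta(x)$.

\paragraph{Evaluation time.}
The Schur--Cohn test decides whether a polynomial of degree $n$ has a zero in a given closed disk, using $O(n^2)$ operations~\cite[Section 6.8]{Henrici74}. This implements Line~1.

Fix a block and an arc $I$ with a polynomial $p_I$. By~\eqref{eq:u}, $u_a$ is the product of a $d\times(d+3)$ matrix polynomial of degree at most $n$ with $v_a$. Therefore
\[
p_I(z)\,u_a(z)=\sum_{j=0}^{J-n}z^jE_j\,v_a(z),
\]
where the matrices $E_j$ are affine in $(\sigma_{a-1},\sigma_a)$ and are computed without the data. Put $\Gamma_{I,-j}:=\Gamma_{I,j}^*$. By~\eqref{eq:parseval}, the contribution of $I$ to $\|\hat g_a\|^2$ is
\[
\sum_{j,j'}\mathrm{tr}\big(\Sigma^{-1}E_j\,\Gamma_{I,j-j'}\,E_{j'}^*\big).
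\]
Let $\iota$ be the unit vector of the coordinate of $v_a$ that equals $1$. For $r\in[n]$, the contribution of $I$ to the coefficient $(\hat g_a)_{M_a-r}$ is $\sum_jE_j\Gamma_{I,j+r}\,\iota$. All lags here are at most $J$.

In full mode, an arc whose matrices were not stored has at most $Jd+1$ nodes, and we recompute its matrices from the $v(\zeta)$. The terms and constraints of exceptional nodes also come from the $v(\zeta)$. Line~5 thus minimizes a nonnegative quadratic function of $O(qnd)$ real unknowns under feasible linear constraints, which is done by Gaussian elimination. The total is $\poly(q,n,d,J,h^\star)$ operations. We have $J=O(n+\log\frac1\eps)$ in compressed mode and $J=O(n\log 2\bar T+\log\frac1\eps)$ in full mode.

\paragraph{Size and construction time.}
Algorithm~\ref{alg:build} takes $O(dM\log M+(M+2^{h^\star})Jd^2)$ operations. Each arc has $O(Jd^2)$ numbers. Compressed mode stores $O(H)$ arcs. Full mode stores $O(M/(Jd))$ arcs and $M\le2T$ vectors, for a total of $O(Td)$.

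\paragraph{Windows.}
Store $x$, together with a full-mode table for every dyadic time block of length at least $n$, using $\bar T=T$. Each of the $O(\log 2T)$ block lengths contributes size $O(Td)$. Any window is a concatenation of $q=O(\log 2T)$ dyadic blocks. Tables for blocks shorter than $n$ are built when the query arrives.\qed

\section{Proof of Lemma~\ref{lem:dominate}: Short memory dominates}

Let $r:=1-1/H$. We add noise to the slowly forgotten part of the state, in an amount that keeps the new Kalman filter in steady state from time $0$.

\subsection{The new model}

The subspace $\bigcap_{t\ge0}\ker(CF^t)$ is invariant under $F$ and $A$, and $C$ vanishes on it. Passing to the quotient preserves the law of $x$ and does not increase $\rho(F)$. So we may assume that this subspace is zero.

If $\rho(F)\le r$, take $\theta'=\theta$. Otherwise, let the columns of a real matrix $V$ be a basis of the spectral subspace of $F$ for the eigenvalues of modulus greater than $r$. Write $FV=VF_1$ and $C_1:=CV$, and define
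\[
Y:=\sum_{j\ge1}r^{2j}(C_1F_1^{-j})^\top\Sigma^{-1}C_1F_1^{-j}.
\]
The series converges because $\rho(rF_1^{-1})<1$. If $w^\top Yw=0$, then $C_1F_1^{j}w=0$ for all $j<0$, and hence for all integers $j$ by the Cayley--Hamilton theorem. Then $Vw\in\bigcap_t\ker(CF^t)$, so $w=0$. Thus $Y\succ0$. Shifting the index of summation gives
\begin{equation}\label{eq:Y}
Y_+:=Y+C_1^\top\Sigma^{-1}C_1=r^{-2}F_1^\top YF_1.
\end{equation}
Let $\theta':=(\mu,A,C,K',\Sigma',m,P)$, where
\[
G:=Y_+^{-1}C_1^\top\Sigma^{-1},\qquad K':=K+VF_1G,\qquad\Sigma':=\Sigma+C_1Y^{-1}C_1^\top.
\]

Its filter matrix is $F'=F-VF_1GC$. On the quotient by the range of $V$ it acts as $F$ does, with eigenvalues of modulus at most $r$. On the range of $V$, equation~\eqref{eq:Y} gives
\[
F'V=VF_1(I-GC_1)=VF_1Y_+^{-1}Y=V\cdot r^2\,Y^{-1}F_1^{-\top}Y.
\]
The eigenvalues there are $r^2/\beta$, where $\beta$ is an eigenvalue of $F_1$, so they have modulus less than $r$. Hence $\theta'\in\Theta_{n,H}$. Moreover,
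\begin{equation}\label{eq:det}
\frac{\det\Sigma'}{\det\Sigma}=\det\big(I+Y^{-1}C_1^\top\Sigma^{-1}C_1\big)=\frac{\det Y_+}{\det Y}=\det(F_1/r)^2\le r^{-2n}.
\end{equation}

\subsection{Comparing the densities}

Condition on $s_0$. Take $\omega_0\sim\calN(0,Y^{-1})$ and $\omega_t\sim\calN(0,(1-r^2)Y^{-1})$ for $t\ge1$, independent of each other and of the $e_t$. Consider the process
\[
\tilde s_0=s_0+V\omega_0,\qquad\tilde x_t=\mu+C\tilde s_t+e_t,\qquad\tilde s_{t+1}=A\tilde s_t+Ke_t+V\omega_{t+1}.
\]
By linearity, $\tilde x$ is the sum of a sample from $\theta$ and an independent centered Gaussian series.

We claim that $\tilde x$ is a sample from $\theta'$ with the same initial state. Define
\[
s_0'=s_0,\qquad e_t'=\tilde x_t-\mu-Cs_t',\qquad s_{t+1}'=As_t'+K'e_t'.
\]
We show by induction that $\tilde s_t=s_t'+V\delta_t$, where $\delta_t\sim\calN(0,Y^{-1})$ conditionally on $\tilde x_0,\dots,\tilde x_{t-1}$. This holds for $t=0$. If it holds for $t$, then $e_t'=C_1\delta_t+e_t$ is conditionally $\calN(0,\Sigma')$. Given also $e_t'$, the law of $\delta_t$ is $\calN(Ge_t',Y_+^{-1})$. Substituting $e_t=e_t'-C_1\delta_t$ and $AV-KC_1=VF_1$, we find
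\[
\tilde s_{t+1}=s_{t+1}'+V\big(F_1(\delta_t-Ge_t')+\omega_{t+1}\big).
\]
The vector in parentheses is conditionally centered Gaussian. By~\eqref{eq:Y}, its covariance is
\[
F_1Y_+^{-1}F_1^\top+(1-r^2)Y^{-1}=Y^{-1}.
\]
This completes the induction. The $e_t'$ are therefore independent $\calN(0,\Sigma')$ vectors, which proves the claim.

Given $s_0$, the two models thus have the same mean, and the covariance under $\theta'$ dominates that under $\theta$. The determinants of these covariances are $(\det\Sigma')^T$ and $(\det\Sigma)^T$. By~\eqref{eq:det},
\[
p_\theta(x\mid s_0)\le\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{T/2}p_{\theta'}(x\mid s_0)\le r^{-nT}\,p_{\theta'}(x\mid s_0).
\]
Both models have $s_0\sim\calN(m,P)$. Averaging over $s_0$ proves the lemma.\qed

\section{Proofs of Theorems~\ref{thm:cluster} and~\ref{thm:entities}}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
The size and (i) follow from Theorem~\ref{thm:main}(2). For (ii), Lemma~\ref{lem:dominate} gives a $\theta'\in\Theta_{n,H}$ with
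\[
\ell(\theta';x)\le\ell(\theta;x)+n/(H-1)\le\ell(\theta;x)+\eps/2.
\]
Obtain $\theta^\star$ from $\theta'$ by multiplying its two covariance matrices by $\lambda:=(1+\eps')/(1-\eps')$. This leaves the filter matrix unchanged, divides $Q$ by $\lambda$, and adds $dT\ln\lambda$ to $Z_T$. Since $\widetilde Q_{\theta^\star}/(1-\eps')\le\lambda Q_{\theta^\star}(x)=Q_{\theta'}(x)$ and $\ln\lambda\le4\eps'$, we have
\[
\tilde\ell(\theta^\star;x)\le\ell(\theta';x)+\tfrac d2\ln\lambda\le\ell(\theta;x)+\eps.
\]
The objective $f$ is nondecreasing in each $\ell(\theta_l;x_i)$, and it increases by $\eps N$ when all of them increase by $\eps$. This gives the last assertions.
\end{proof}

We use three standard facts about classes of real functions.
\begin{enumerate}
\item[(F1)] If a class with $p$ real parameters is evaluated by a computation tree of depth $t$ that uses $+,-,\times,/$ and comparisons, then its pseudo-dimension is $O(pt)$~\cite[Theorem 2.3]{GJ95}.
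\item[(F2)] A class with values in $[0,U]$ and pseudo-dimension $D$ has an $L^1$ cover of radius $\gamma\le U/2$ and size $(U/\gamma)^{O(D)}$, under every probability measure~\cite{Haussler92}.
\item[(F3)] Suppose that a class takes values in an interval of length $U$ and has an $L^1$ cover of radius $\eps/8$ and size $S$ under every probability measure. Then the means of $N_0$ independent samples are uniformly within $\eps$ of the expectations, except with probability $8S\exp(-N_0\eps^2/(128U^2))$~\cite[Chapter II]{Pollard84}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:entities}]
The floor gives $\tilde\ell\ge\ell\ge\frac d2\ln2\pi>0.9$, so $\OPT_k\ge0.9N$. The noise term inside the logarithm in $f_i^+$ is at least $e^{-U}$, where $U:=\frac d2\ln(2\pi eB^2)+\ln\frac1\eps$. Hence $f_i^+\in[0,U]$.

Let $U':=U+\ln(k/\eps)$, and define
\[
g_l(i):=\min\big\{\tilde\ell(\theta_l;x_i)-\ln((1-\eps)\alpha_l),\ U'\big\},\qquad
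\bar f_i:=-\ln\Big(\eps\,e^{-\ell(\theta_0;x_i)}+\sum_le^{-g_l(i)}\Big).
\]
Clipping adds at most $ke^{-U'}=\eps e^{-U}$ inside the logarithm, so $0\le f_i^+-\bar f_i\le\eps$.

All lengths are equal, so before clipping $g_l(i)$ is a fixed multiple of $\widetilde Q_{\theta_l}$ plus a number that does not depend on $i$. Treat this number as one more parameter. By (F1) and Theorem~\ref{thm:main}(2), the class of functions $g_l$ has pseudo-dimension $D=\poly(n,d,\log\frac1\eps)$. Clipping does not increase the pseudo-dimension.

The value $\bar f_i$ is $1$-Lipschitz in each $g_l(i)$. Applying (F2) with radius $\eps/(8k)$ to each $l$ gives a cover of the functions $i\mapsto\bar f_i$ of radius $\eps/8$ and size $(kU'/\eps)^{O(kD)}$. By (F3), with the stated sample size and probability at least $0.9$, the sample mean of $f_i^+$ is within $2\eps$ of its mean over $[N]$ for all $(\alpha,\theta)$.

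Take any mixture from $\Theta_n$ that obeys the floor, and let $f$ be its objective. Replace each $\theta_l$ by $\theta_l^\star$, which also obeys the floor. The result has $\sum_if_i^+\le f+3\eps N$, by (ii) and $-\ln(1-\eps)\le2\eps$. An $\eps$-minimizer of the sample mean therefore has $\sum_if_i^+\le\OPT_k+8\eps N$. By (i), this sum bounds the true objective of the output.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We hide a $d\times d$ matrix in each of about $nH$ frequency bands and read it with a band-pass filter. For a tuple $\Xi=(\Xi_1,\dots,\Xi_q)$ of real symmetric $d\times d$ matrices, let $\|\Xi\|$ be the largest of their operator norms.

\begin{lemma}[\bf A hard family]\label{lem:family}
Let $n\ge4$ and $T\ge d$. There are an integer $q\ge1$ with $qd^2=\Omega(\min\{nHd^2,Td\})$ and a continuous map $\Xi\mapsto x^\Xi\in(\R^d)^T$ on the ball $\|\Xi\|\le1/2$ with the following property. If $\|\Xi-\Xi'\|\ge1/4$, then, after possibly exchanging $\Xi$ and $\Xi'$, some centered model $\theta\in\Theta_{n,H}$ has $Q_\theta(x^\Xi)>1.12\,Q_\theta(x^{\Xi'})$.
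\end{lemma}

\begin{proof}
\emph{Step 1: filters are limits of models.}
Let $r(z)$ be a real rational function with a numerator of degree at most $n$ and denominator $\prod_{j\le n}(1-\beta_jz)$, where $|\beta_j|\le1-1/H$. For a unit vector $u\in\R^d$, define the energy
\[
\calE(x):=\|[r\cdot u^\top x]_T\|^2.
\]
In companion form, $r(z)=r_0+z\,c^\top(I-zF)^{-1}c'$, where $F$ has eigenvalues $\beta_j$. For small $\delta>0$, the matrix $G_0:=r_0uu^\top+\delta I$ is invertible. Take $\mu=0$, $m=0$, $P=0$ and
\[
\Sigma=G_0^{-2},\qquad K=c'u^\top,\qquad C=-G_0^{-1}uc^\top,\qquad A=F+KC.
\]
This model lies in $\Theta_{n,H}$. By~\eqref{eq:filter}, it has $Q_\theta(x)=\|[(r\,uu^\top+\delta I)x]_T\|^2$, which tends to $\calE(x)$ as $\delta\to0$.

Suppose now that $r$ has complex coefficients, both degrees at most $n/2$, and the same bound on the $\beta_j$. The real and imaginary parts of its coefficient sequence are filters of the above kind, and its energy is the sum of theirs. So it suffices to find a real or complex filter with $\calE(x^\Xi)>1.12\,\calE(x^{\Xi'})$.

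We will find $\gamma>0$, and a filter for each $j\in[q]$, such that
\begin{equation}\label{eq:read}
\big|\gamma^{-2}\calE(x^\Xi)-(1+u^\top\Xi_ju)\big|\le0.025\qquad\text{for all $\Xi$ and all unit $u$}.
\end{equation}
This is enough. After a possible exchange, some $j$ and $u$ have $u^\top(\Xi_j-\Xi_j')u\ge1/4$. The two energies then differ by at least $0.2\gamma^2$, and the smaller is at most $1.275\gamma^2$.

Let $C_1$ and $C_2$ be large absolute integer constants, and let $L_0:=\min\{\lfloor n/4\rfloor H,\ T/(C_1d)\}$. Put $S_j:=(I+\Xi_j)^{1/2}$. If $L_0<2C_2$, then $q=1$ is large enough. In that case, let $x^\Xi$ consist of the columns of $S_1$ followed by zeros. Then~\eqref{eq:read} holds with $r=1$ and $\gamma=1$. From now on, assume that $L_0\ge2C_2$, and set
\[
H':=\min\{H,\lfloor L_0\rfloor\},\qquad\nu:=\lfloor L_0/H'\rfloor,\qquad L:=\nu H',\qquad q:=\lfloor L/C_2\rfloor.
\]
Then $1\le\nu\le n/4$ and $L_0/2\le L\le L_0$, so $q$ has the required size.

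\medskip\noindent
\emph{Step 2: a filter of bandwidth $1/L$.}
Let $\beta:=1-1/H'$ and $\psi(z):=(z-\beta)/(1-\beta z)$. Define
\[
\kappa(z):=\Big(\frac1{L(1-\beta z)}\sum_{j<\nu}\psi(z)^j\Big)^2=\Big(\frac{1-\psi(z)^\nu}{L(1+\beta)(1-z)}\Big)^2.
\]
Its denominator is $(1-\beta z)^{2\nu}$, and its numerator has degree less than $2\nu$. On the unit circle $|\psi|=1$, so the two expressions give
\begin{equation}\label{eq:envelope}
|\kappa(e^{\ii\omega})|\le w(\omega):=\min\{1,(\pi/(L\omega))^2\}\qquad\text{for }|\omega|\le\pi.
\end{equation}
We extend $w$ periodically. Its quadratic mean is $O(L^{-1/2})$.

The argument of $\psi(e^{\ii\omega})$ vanishes at $\omega=0$ and has derivative $(1-\beta^2)/|1-\beta e^{\ii\omega}|^2\le2H'$. For $|\omega|\le1/(2L)$, we therefore have $\mathrm{Re}\,\psi^j\ge1/2$ for all $j<\nu$, and $|1-\beta e^{\ii\omega}|\le3/(2H')$. Hence $|\kappa(e^{\ii\omega})|\ge1/9$ there.

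The same calculation, with $(L,1)$ in place of $(\nu,H')$, gives both bounds for the real polynomial
\[
\phi(z):=L^{-2}(1+z+\dots+z^{L-1})^2.
\]
In particular, $\gamma:=\|\kappa\phi\|=\Omega(L^{-1/2})$.

We also need a bound outside the unit circle. Let $R:=1+1/(2H')$, so that $R^L\ge e^{\nu/3}$. On $|z|=R$ we have $|1-\beta z|\ge1/(2H')$ and $|\psi(z)|\le(R-\beta)/(1-\beta R)\le3$. The quadratic mean of $1/(1-\beta z)$ on this circle is $(1-\beta^2R^2)^{-1/2}\le\sqrt{2H'}$. So the quadratic mean of $\kappa$ on $|z|=R$ is at most
\begin{equation}\label{eq:outside}
9^\nu(2H')^{3/2}L^{-2}\le3\cdot9^\nu L^{-1/2}.
\end{equation}

\medskip\noindent
\emph{Step 3: the data.}
For $j=\pm1,\dots,\pm q$, let $\omega_j:=C_2j/L\in[-1,1]$. Put $\phi_j(z):=\phi(e^{-\ii\omega_j}z)$, $\kappa_j(z):=\kappa(e^{-\ii\omega_j}z)$ and $S_{-j}:=S_j$. The symmetric matrix polynomial
\[
X(z):=\sum_j\phi_j(z)S_j
\]
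is real and has degree less than $2L$. Let $X_1,\dots,X_d$ be its columns, and define
\[
x^\Xi(z):=\sum_{a=1}^dz^{(a-1)C_1L}X_a(z).
\]
Its degree is less than $dC_1L\le T$. To read $\Xi_j$, we use the filter $\kappa_j$.

\medskip\noindent
\emph{Step 4: leakage between frequencies.}
Let $g:=\kappa_jXu$, a $\C^d$-valued power series. For $j'\ne j$, every $\omega$ is at circular distance at least $C_2|j-j'|/(2L)$ from one of $\omega_j$ and $\omega_{j'}$. By~\eqref{eq:envelope},
\[
\|\kappa_j\phi_{j'}\|=O\big(C_2^{-2}|j-j'|^{-2}L^{-1/2}\big).
\]
We sum over $j'$ and take $C_2$ large. This gives
\[
\big|\,\|g\|-\gamma\|S_ju\|\,\big|\le0.005\gamma.
\]

\medskip\noindent
\emph{Step 5: leakage in time.}
By~\eqref{eq:envelope}, $\|X(z)u\|=O(1)$ on the unit circle. Since $\deg X<2L$, the maximum principle gives $\|X(z)u\|=O(R^{2L})$ on $|z|=R$. Let $g^{[p]}$ be the part of $g$ with exponents in $[pC_1L,(p+1)C_1L)$. Parseval's identity on $|z|=R$ and~\eqref{eq:outside} give
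\[
\sum_{p\ge1}\|g^{[p]}\|=O\Big(9^\nu L^{-1/2}\sum_{p\ge1}e^{-\nu(pC_1-2)/3}\Big).
\]
For large $C_1$, this is at most $0.002\gamma$ for every $\nu\ge1$.

The filter output is $\kappa_j\,u^\top x^\Xi=\sum_{p\ge0}o^{[p]}$, where $o^{[p]}:=\sum_az^{(a-1)C_1L}g^{[p]}_a$ and $g_a^{[p]}$ is the $a$-th coordinate of $g^{[p]}$. The summands of $o^{[p]}$ have disjoint supports, so $\|o^{[p]}\|=\|g^{[p]}\|$. Also $\deg o^{[0]}<T$. Thus both $\sqrt{\calE(x^\Xi)}$ and $\|g\|$ are within $0.002\gamma$ of $\|g^{[0]}\|$. With Step~4, this shows that $\sqrt{\calE(x^\Xi)}/\gamma$ is within $0.01$ of $\|S_ju\|=(1+u^\top\Xi_ju)^{1/2}$. Squaring gives~\eqref{eq:read}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) The tuples $\Xi$ form a normed space of dimension $D=qd(d+1)/2$. Since $1.12>21/19$, two tuples at distance at least $1/4$ give series with different encodings. By comparing volumes, the ball of radius $1/2$ contains $2^D$ tuples at mutual distance at least $1/4$. So some encoding has at least $D$ bits. If the encoding is a continuous map into $\R^s$ with $s<D$, the Borsuk--Ulam theorem gives a $\Xi$ of norm $1/2$ such that $x^\Xi$ and $x^{-\Xi}$ have the same encoding. This is impossible.

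(2) Let $T:=\lfloor1/(20\eps)\rfloor\ge d$. Take the above family of $2^D$ series for $H=\infty$, so that $D=\Omega(d/\eps)$. Consider two of its members $x,x'$ and a centered model with $Q_\theta(x)>1.12\,Q_\theta(x')$.

Properties (i) and (ii) give $\ell(\theta^\star;y)\le\ell(\theta;y)+\eps$ for every series $y$. Letting $y$ tend to infinity along rays shows that $\Cov_{\theta^\star}\succeq\Cov_\theta$. Taking $y=0$ shows that $\det\Cov_{\theta^\star}\le e^{2\eps T}\det\Cov_\theta$. Together these give $\Cov_{\theta^\star}\preceq e^{0.1}\Cov_\theta$.

If $\lambda x$ and $\lambda x'$ have the same encoding, then (i) and (ii) give $\ell(\theta^\star;\lambda x)\le\ell(\theta;\lambda x')+\eps$. Multiply by $2T/\lambda^2$ and let $\lambda\to\infty$. The left side tends to a limit of at least $e^{-0.1}Q_\theta(x)$, and the right side tends to the smaller number $Q_\theta(x')$. So the encodings differ for all large $\lambda$. There are finitely many pairs, so one $\lambda$ gives $2^D$ different encodings.
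\end{proof}

\section{Limitations, conclusion, and future work}

For linear Gaussian models with a hidden state, storage and evaluation time behave differently. Preserving every likelihood requires a constant fraction of the data, yet each evaluation needs to read only polylogarithmically many numbers. If the aim is to fit or to cluster, the storage too can be independent of the length.

The results are theoretical, and we report no experiments. Operation counts are in exact real arithmetic. We have not analyzed rounding errors, and an implementation should replace the monomials $\zeta^j$ by a basis adapted to each arc. The coresets make the objective cheap to evaluate, but it remains nonconvex. Unlike the guarantee of~\cite{HSV21}, Theorem~\ref{thm:entities} assumes equal lengths and returns one extra component.

For the guarantee of Theorem~\ref{thm:cluster}, we have determined the exponent of $1/\eps$, but not the optimal dependence on $n$ and $d$. Our construction also uses time invariance and regular sampling in an essential way. It would be interesting to know whether polylogarithmic evaluation remains possible with irregular observation times or many missing values.

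\end{document}
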